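# Manifold Fitting under Unbounded Noise: The Exact Minimax Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compact $d$-dimensional manifold of reach at least $\tau$ is observed through $N$ uniform samples with Gaussian noise of level $\sigma$. Yao and Xia fitted a manifold with error $O(\sigma)$ and a reach bound of order $\sqrt\sigma$. Later work lowered the error to $O(\sigma^2)$ and found the minimax rate at one critical noise level. We determine the minimax Hausdorff error up to a factor $1+o(1)$. It is the value $\omega$ of an extremal problem for scalar functions on $\mathbb R^d$. The result holds for all $0\le\sigma\le\tau N^{-1/(d+6)}$, and for curves it holds at every polynomially small noise level. Above the critical level the error is $o(\sigma^2)$, and for curves its leading constant is $\pi^2/8$. The fitted manifold is diffeomorphic to the latent one, with error at most $(1+\varepsilon)\omega$ and reach at least $c\varepsilon^2\tau$. For hypersurfaces the same error is attained with reach $(1-o(1))\tau$.

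## 1 Introduction

High-dimensional data often concentrate near a manifold of low dimension. Manifold fitting seeks this manifold as a subset of the ambient space, so that new observations can be denoised by projection. Two quantities measure the quality of a fit. The Hausdorff distance measures its accuracy, and the reach measures how far from it projection remains well defined.

We use the model of Yao and Xia [21]. The observations are
$$x_i=y_i+\xi_i\in\mathbb R^D,\qquad i=1,\dots,N,$$
where $y_i$ is uniform on a latent manifold $\mathcal M$ of dimension $d<D$, $\xi_i\sim N(0,\sigma^2I_D)$, and all these vectors are independent. We ask for the smallest error that any method can guarantee, including its leading constant.

### 1.1 Related work

Building on Fefferman et al. [7], Yao and Xia [21] define an output manifold as the zero set of a projected local mean. With $N$ of order $\sigma^{-(d+2)/2}$, their main theorems place each output point within $C\sigma$ of $\mathcal M$ and bound Federer's reach quotient below by $c\sqrt\sigma$.

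Fefferman, Ivanov, Lassas and Narayanan [8] obtain error $Cd\sigma^2/\tau$ and reach $c\tau/d^6$. They expect that going below $\sigma^2$ for $C^2$ manifolds needs other techniques. Yao, Su, Li and Yau [20] obtain $O(\sigma^2\log(1/\sigma))$ from $\sigma^{-(d+3)}$ samples. Li and Yao [16] obtain $O(\sigma^2)$ for $C^3$ manifolds from $\sigma^{-(3d+5)}$ samples.

The closest result is that of Qiao and Yao [19], who also allow nonuniform sampling. Their ridge estimator has error $O_P(h^2+\sigma^2+h\sqrt{\log N/(Nh^d)})$ for bandwidths $h\gtrsim\sigma$. They show that $(\log N/N)^{2/(d+2)}$ is the minimax rate when $\sigma\asymp(\log N/N)^{1/(d+2)}$.

Without noise the minimax rate is $(\log N/N)^{2/d}$ [9, 12], and for fixed Gaussian noise it is logarithmic [9]. The exponent $2/(d+4)$ that appears below was found by Puchkin and Spokoiny [18] for bounded, nearly orthogonal noise. None of these results identifies the minimax constant.

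Exact constants are known for sup-norm regression, through Korostelev [14] and Donoho [3], and for monotone boundaries [15]. We take from [3] the idea of expressing the constant by optimal recovery. We also use deconvolution kernels as in Fan and Truong [4], and Ilmanen's insertion lemma with the convex-envelope proof of [1, 5].

### 1.2 Motivation

Place a small bump of height $f(u)$ on a flat part of $\mathcal M$, pointing either up or down. The reach bounds the Hessian of $f$. Tangential noise blurs $f$ into $\phi_\sigma*f$, where $\phi_\sigma$ is the Gaussian density. One then expects the best test to mistake the direction of the bump with probability roughly
$$\exp\Big\{-\frac{N}{\mathrm{Vol}(\mathcal M)}\int\big(1-e^{-(\phi_\sigma*f)^2/2\sigma^2}\big)\Big\}.$$
If there is room for $e^L$ bumps and this probability is well above $e^{-L}$, some bump will be mistaken. We prove that the tallest such bump gives the minimax error.

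A local mean with a prescribed weight function is not designed to attain this value. Under very small noise the weights must respond to gaps in the sample, and under larger noise they must undo the blur.

### 1.3 Main contribution

- We fit a manifold with error at most $(1+\varepsilon)\omega$, where $\omega$ is defined in (2.2). If $\sigma\le\tau N^{-1/(d+6)}$ or $d=1$, no estimator attains $(1-\varepsilon)\omega$. In the remaining cases $\omega$ is optimal up to a factor depending only on $d$.
- At the sample size of [21], the error falls from $\sigma$ to order $\sigma^{(d+6)/(d+4)}\log^{2/(d+4)}(1/\sigma)$. At that of [20], it falls from $\sigma^2\log(1/\sigma)$ to order $\sigma^2/\log(1/\sigma)$. In both cases, and at the critical level of [19], our constant is optimal.
- The output has reach at least $c\varepsilon^2\tau$, and at least $(1-o(1))\tau$ when $D=d+1$.

### 1.4 Organization

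Section 2 defines the estimator and states the results. Section 3 analyzes the extremal problem and the local estimates. Section 4 proves the main theorems, and Section 5 discusses their limits. Auxiliary proofs are in the Appendix.

## 2 Proposed method

### 2.1 Setting and notation

Fix $d<D$, $\tau>0$ and $V>\tau^d\mathrm{Vol}(S^d)$. Let $\mathcal G$ be the class of nonempty compact $d$-dimensional $C^2$ submanifolds of $\mathbb R^D$ without boundary, with reach at least $\tau$ and volume at most $V$. We let $N\to\infty$ and assume that $\sigma=\sigma_N$ is known and satisfies
$$0\le\sigma\le\tau N^{-a}\quad\text{for some fixed }a>0.\tag{2.1}$$

We write $H$ for Hausdorff distance and $B_n(x,r)$ for a ball in $\mathbb R^n$. The nearest-point map of $\mathcal M$ is $\pi_{\mathcal M}$, and $P_y$ is the projector onto the linear tangent space $T_y\mathcal M$. The centered Gaussian density with covariance $s^2I$ is $\phi_s$, and $\phi_0*g=g$. The Fourier transform is $\hat g(\zeta)=\int e^{-i\zeta\cdot t}g(t)\,dt$. We fix a smooth cutoff $0\le\chi\le1$, supported in the unit ball and equal to one on the ball of radius $1/2$.

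Let $\mathcal F$ be the class of real functions on $\mathbb R^d$ with $1$-Lipschitz gradient. It is invariant under $g\mapsto h^{-2}g(h\,\cdot)$. Put
$$\mathcal I_s(g)=\int\big(1-e^{-g^2/2s^2}\big)\quad(s>0),\qquad \mathcal I_0(g)=\mathrm{Vol}\{g\ne0\},$$
$$L=\min\Big\{\log N,\ \frac d{d+4}\log\frac{N\tau^2}{\sigma^2},\ d\log\frac\tau\sigma\Big\}.$$
The central quantity is
$$\omega=\sup\Big\{f(0):\ \tau f\in\mathcal F,\ \ \mathcal I_\sigma(\phi_\sigma*f)\le \frac{VL}{N}\Big\}.\tag{2.2}$$
Its limits are described by three constants, which depend only on $d$ and $s$:
$$\kappa_1(s)=\sup\{g(0):g\in\mathcal F,\ \mathcal I_s(g)\le1\},\qquad \kappa_2(s)=\sup\{g(0):g\in\mathcal F,\ \|\phi_s*g\|_2\le1\},$$
$$\kappa_3=\sup\{g(0):g\in\mathcal F,\ \hat g=0\text{ on }\{|\zeta|<1\}\}.$$

Outside Section 2.3 we rescale so that $\tau=1$. Put $b=(VL/N)^{1/d}$. We distinguish three regimes, each with a bandwidth $h$ and a constant $\kappa$.

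| Regime | Condition | $h$ | $\kappa$ |
|---|---|---|---|
| I | $\sigma/b^2\to s\in[0,\infty)$ | $b$ | $\kappa_1(s)$ |
| II | $\sigma/b^2\to\infty$ and $\sigma/h\to s\in[0,\infty)$ | $(2\sigma^2b^d)^{1/(d+4)}$ | $\kappa_2(s)$ |
| III | $\Lambda:=\log(\sigma^{d+2}/b^d)\to\infty$ | $\sigma/\sqrt\Lambda$ | $\kappa_3$ |

Every subsequence has a further subsequence in one regime. Our theorems assert that a minimax probability converges, so it suffices to prove them within each regime.

In all regimes $h=N^{o(1)}\max\{N^{-1/d},(\sigma^2/N)^{1/(d+4)},\sigma\}$, and
$$c\log N\le L\le\log N,\qquad d\log(1/h)=(1+o(1))L,\qquad h\le C\max(b,\sqrt\sigma).\tag{2.3}$$
In II and III we set $s_N=\sigma/h$ and $\gamma^2=2\sigma^2b^d/h^{d+4}$. There $s_N^2\le C\log N$ and $h^2=o(\sigma)$. We have $\gamma=1$ in II and $\gamma^2=2\Lambda^{(d+4)/2}e^{-\Lambda}$ in III.

Constants $c,C$ never depend on $N$ or $\mathcal M$, and $o(1)$ terms are uniform over $\mathcal G$. A term is *negligible* if it is $O(N^{-p})$ for every $p$. We use the following standard facts [2, 6, 17], whose constants depend only on $D$.

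**(G1)** For a compact submanifold, the reciprocal of the reach equals $\sup_{y\ne y'}2\,d(y'-y,T_y\mathcal M)/|y'-y|^2$.

**(G2)** Let $\mathcal M\in\mathcal G$ and $t\le c$. The second fundamental form has norm at most $1$. Points at distance $t$ are joined by a geodesic of length at most $2t$. For $y,y'\in\mathcal M$ we have $\|P_y-P_{y'}\|\le C|y-y'|$ and $\mathrm{Vol}(\mathcal M\cap B_D(y,t))\ge ct^d$. If $d(x,\mathcal M)\le t$, then $\|\nabla\pi_{\mathcal M}(x)-P_{\pi_{\mathcal M}(x)}\|\le Ct$.

**(G3)** Suppose $\mathcal M\in\mathcal G$ has a point within $t\le c$ of the origin whose tangent space is within angle $t$ of $\mathbb R^d\times\{0\}$. Then, in a cylinder $\{(u,z):|u|,|z|\le c_0\}$ of fixed size, $\mathcal M$ is the graph of a $C^2$ map $f$ on $B_d(0,c_0)$ with $\|\nabla f(u)\|\le C(t+|u|)$.

### 2.2 Definition of the fitted manifold

Fix $\varepsilon\in(0,1)$ and put
$$\bar\kappa=(1+\tfrac\varepsilon4)\kappa,\quad \Delta=(1+\tfrac\varepsilon2)\kappa h^2,\quad \rho=N^{-\min(a,1/d)/4},\quad r=\sqrt\rho,\quad \lambda=\frac h{\log N}.$$
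To keep choices measurable, we enumerate a countable $H$-dense subset $\mathcal G_0$ of $\mathcal G$. If a step below is undefined, the output is a fixed manifold.

**Step 1: frames.** Let $\mathcal M_0$ be the first member of $\mathcal G_0$ at Hausdorff distance less than $\rho$ from $\{x_i:i\le\sqrt N\}$. Take a maximal $\lambda$-separated set $\{q_j\}\subset\mathcal M_0$. For each $j$, split $x_i-q_j=(u_i,z_i)$ into parts tangent and normal to $\mathcal M_0$ at $q_j$. Set
$$t_i=u_i/h,\qquad I_j=\{i>\sqrt N:\ |u_i|\le r,\ |z_i|\le r\}.$$

**Step 2: points.** Put $\hat p_j=q_j+(0,\sum_{i\in I_j}w_iz_i)$, with the following weights.

In regime I, keep only the indices with $|t_i|\le R_0$, where $R_0$ comes from Lemma 6. Let $\tilde w$ be the point of least norm in the closure of the convex set $\{(g(t_i))_i:g\in\mathcal F,\ g(0)=\bar\kappa\}$. Set
$$\Theta=|\tilde w|,\qquad w=\tilde w\Big/\sum_i\tilde w_i.\tag{2.4}$$

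In regimes II and III, take $K_N$ from Lemma 7 and form the column vectors $\mathbf K=(K_N,-\nabla K_N)$ and $\mathbf t=(1,t)$ in $\mathbb R^{d+1}$. Set
$$G=\sum_{i\in I_j}\mathbf K(t_i)\mathbf t_i^{\top},\qquad w_i=(1,0,\dots,0)\,G^{-1}\mathbf K(t_i).\tag{2.5}$$
These weights satisfy $\sum w_i=1$ and $\sum w_it_i=0$.

**Step 3: manifold.** Call $\mathcal M'\in\mathcal G$ *compatible* if $d(\hat p_j,\mathcal M')<\Delta$ for all $j$ and the open balls $B_D(\hat p_j,5\lambda)$ cover $\mathcal M'$. This condition is open with respect to $H$. Let $\mathcal M_1$ be the first compatible member of $\mathcal G_0$.

Put $\bar p_j=\pi_{\mathcal M_1}(\hat p_j)$ and $r_1=c_1\varepsilon\sqrt\Delta$, with $c_1=c_1(D)$ small. Keep a maximal $r_1$-separated subfamily of the $\bar p_j$. Using only these indices, define
$$\tilde\alpha_j(x)=\chi\Big(\frac{x-\bar p_j}{4r_1}\Big),\qquad\alpha_j=\tilde\alpha_j\prod_{k<j}(1-\tilde\alpha_k),$$
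$$\Phi(x)=x+\sum_j\alpha_j(x)(\hat p_j-\bar p_j),\qquad\mathcal M_{\rm out}=\Phi(\mathcal M_1).$$
Section 4.1 gives a variant of this step for hypersurfaces.

### 2.3 Convergence, optimality and smoothness

Assume (2.1) and fix $\varepsilon\in(0,1)$.

**Theorem 1.** There is an estimator $\mathcal M_{\rm out}$ such that, with probability tending to one uniformly over $\mathcal M\in\mathcal G$, $\mathcal M_{\rm out}$ is a $C^2$ submanifold diffeomorphic to $\mathcal M$ and
$$H(\mathcal M_{\rm out},\mathcal M)\le(1+\varepsilon)\,\omega.$$

**Theorem 2.** Suppose that $\sigma\le\tau N^{-1/(d+6)}$ or that $d=1$. Then
$$\inf_{\widehat{\mathcal M}}\ \sup_{\mathcal M\in\mathcal G}\ \mathbb P\big(H(\widehat{\mathcal M},\mathcal M)>(1-\varepsilon)\,\omega\big)\to1,$$
where the infimum is over all set-valued estimators. Without either assumption, the same holds with $\omega$ replaced by $d\pi^2\omega/(8\kappa_3)$.

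The value of $\omega$ can be made explicit. Let $\nu_d$ be the volume of the unit ball of $\mathbb R^d$, and let $\ell_N=\log N/N$.

**Corollary 3.** The error $\omega$ in Theorems 1 and 2 satisfies
$$\omega\sim\begin{cases}\dfrac1{4\tau}\Big(\dfrac{V\log N}{\nu_dN}\Big)^{2/d},&\sigma\ll\ell_N^{2/d},\\[3mm] \kappa_2(0)\,\tau^{-\frac d{d+4}}\Big(\dfrac{2d}{d+4}\,\dfrac{V\sigma^2\log(N/\sigma^2)}N\Big)^{\frac2{d+4}},&\ell_N^{2/d}\ll\sigma\ll\ell_N^{1/(d+2)},\\[3mm] \kappa_3\,\dfrac{\sigma^2}{\tau\log(\sigma^{d+2}/\ell_N)},&\sigma\gg\ell_N^{1/(d+2)}.\end{cases}$$
Here $\kappa_3\ge d\pi^2/8$, with equality for $d=1$.

The functions $\kappa_1(s)$ and $\kappa_2(s)$ give the constants at the two transitions.

**Theorem 4.** With probability tending to one uniformly over $\mathcal G$, the following hold, with $c,C$ depending only on $D$.

1. The estimator in Theorem 1 has reach at least $c\varepsilon^2\tau$.
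2. If $D=d+1$, it can be chosen $C^\infty$ with reach at least $\tau-C\sqrt{\tau\omega}$.
3. In every codimension, there is an estimator with reach at least $\tau$ and error at most $2(1+\varepsilon)\omega$.

The proofs are arranged as follows. Lemma 5 supplies nearly extremal bumps for Theorem 2. Lemmas 6 and 7 supply the dual objects that define the weights. Together they give Proposition 8, and hence Corollary 3. Theorem 11 bounds the errors of the points $\hat p_j$, and Theorems 1 and 4 follow from it by deterministic arguments.

## 3 Bounds regarding $\omega$ and the points $\hat p_j$

### 3.1 Properties of $\omega$

The results of this subsection are proved in Appendices A.1 and A.2.

**Lemma 5.** We have $0<\kappa<\infty$. For each $\kappa'<\kappa$ there is a Schwartz function $g$ with $g(0)>\kappa'$ and $\sup\|\nabla^2g\|<1$ such that:

- in I, $g$ has compact support and $\mathcal I_s(g)<1$;
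- in II, $g$ has compact support and $\|\phi_s*g\|_2<1$;
- in III, $\hat g$ vanishes on the unit ball.

**Lemma 6.** Let $\bar\kappa>\kappa_1(s)$. There are $s_1>s$, $R_0<\infty$ and a finite family $\Psi$ of bounded nonnegative functions supported in $B_d(0,R_0)$ with two properties. Every $\psi\in\Psi$ has $\mathcal I_{s_1}(\psi)>1$. Every $g\in\mathcal F$ with $g(0)=\bar\kappa$ satisfies $|g|\ge\psi$ for some $\psi\in\Psi$.

A *kernel* is a real Schwartz function $k$ with $\int k=1$ and $\int tk(t)\,dt=0$. We set $\mathrm{bias}(k)=\sup_{g\in\mathcal F}|\int kg-g(0)|$, which is at most $\frac12\int|t|^2|k|$.

**Lemma 7.** In II and III, let $\bar\kappa>\kappa$. There are kernels $K_N$ and numbers $1\le\Gamma\le N$ with $\gamma\Gamma=O(1)$ such that $K_N/\Gamma$ and $k_N=\phi_{s_N}*K_N$ are bounded in the Schwartz space, and
$$\limsup_N\big(\mathrm{bias}(k_N)+\gamma\|K_N\|_2\big)<\bar\kappa.$$

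**Proposition 8.** In each regime $\omega\sim\kappa h^2$. Moreover $\kappa_1(0)=\nu_d^{-2/d}/4$, and $\kappa_3\ge d\pi^2/8$ with equality for $d=1$.

Corollary 3 follows by substituting $h$, using (2.3), and undoing the rescaling.

### 3.2 Properties of the local frames

The next two lemmas are proved in Appendix A.3.

**Lemma 9.** Let $\mathcal M,\mathcal M'\in\mathcal G$ with $H(\mathcal M,\mathcal M')\le\eta\le c$. Then $\pi_{\mathcal M}:\mathcal M'\to\mathcal M$ is a diffeomorphism. The angle between $T_x\mathcal M'$ and $T_{\pi_{\mathcal M}(x)}\mathcal M$ is at most $C\sqrt\eta$. The displacement $U(x)=\pi_{\mathcal M}(x)-x$ satisfies
$$|U(x)-U(x')|\le C\sqrt\eta\,|x-x'|\qquad(x,x'\in\mathcal M',\ |x-x'|\le c).$$

**Lemma 10** (see [1, 5]). The following hold in every dimension.

1. Let $\underline F$ be a supremum and $\overline F$ an infimum of nonempty families in $\mathcal F$, with $\underline F\le\overline F$. Then some $F\in\mathcal F$ satisfies $\underline F\le F\le\overline F$.
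2. A function with $1$-Lipschitz gradient on a ball of radius $2R$ agrees with a member of $\mathcal F$ on the concentric ball of radius $R$.

The event $\mathcal E=\{\max_i|\xi_i|\le\sigma\log N\}$ has probability tending to one. By (G2), $\mathcal M$ is covered by $C\rho^{-d}$ balls of radius $\rho/8$, each of probability at least $c\rho^d$. Since $\sqrt N\rho^d\ge N^{1/4}$, the first $\lfloor\sqrt N\rfloor$ observations are within Hausdorff distance $\rho/2$ of $\mathcal M$ with probability tending to one. We condition on such observations. Then $\mathcal M_0$ exists and $H(\mathcal M_0,\mathcal M)\le2\rho$.

Fix $j$ and use the frame at $q_j$. All bounds below are uniform in $j$. By Lemma 9 and (G3), $\mathcal M$ is locally the graph of a map $f$. On $B_d(0,4r)$,
$$|f|\le C\rho,\qquad\|\nabla f\|\le Cr,\qquad|\nabla^2f[v,v]|\le(1+\|\nabla f\|^2)^{3/2}|v|^2\le(1+C\rho)|v|^2,$$
where the last bound comes from the second fundamental form. The area element $J$ of the graph is $C$-Lipschitz and equals $1+O(\rho)$. By Lemma 10(2), for every unit vector $\mathbf n\in\mathbb R^{D-d}$,
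$$\langle\mathbf n,f\rangle/(1+C\rho)\ \text{ agrees on }B_d(0,2r)\text{ with a member of }\mathcal F.\tag{3.1}$$
The target of $\hat p_j$ is $p_j=q_j+(0,f(0))\in\mathcal M$.

Write $\xi_i=(\xi_i',\xi_i'')$ in this frame, and define
$$I_j^*=\{i>\sqrt N:\ y_i-q_j=(v_i,f(v_i))\text{ with }|v_i|\le2r,\ \ |\xi_i'|\le\sigma\log N,\ \ |u_i|\le r\}.$$
On $\mathcal E$ we have $I_j=I_j^*$ for all $j$, so we may analyze the estimator with $I_j^*$ in place of $I_j$. The weights are then independent of the normal noise, and
$$\sum_iw_i\xi_i''=\sigma|w|Z,\tag{3.2}$$
where $Z$ is standard Gaussian in $\mathbb R^{D-d}$ given all $(y_i,\xi_i')$.

Let $n=N-\lfloor\sqrt N\rfloor$ and $\mu=nh^d/\mathrm{Vol}(\mathcal M)$. Then
$$(1-o(1))L(h/b)^d\le\mu\le CL(h/b)^d.\tag{3.3}$$
The law of $t_i$ restricted to the event $\{i\in I_j^*\}$ has density $(1+o(1))\mu/n$, uniformly on $B_d(0,r/h)$. By (2.3), $r/h\ge N^c$.

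### 3.3 A bound on $|\hat p_j-p_j|$

**Theorem 11.** With probability tending to one uniformly over $\mathcal G$, we have $|\hat p_j-p_j|<\Delta$ for all $j$, and $\mathcal M$ is compatible.

*Proof.* There are at most $C\lambda^{-d}=e^{(1+o(1))L}$ points $q_j$, and $L\le\log N$. For the first claim it therefore suffices to bound each failure probability by $Ce^{-(1+c)L}+CN^{-2}$.

*Regime I.* Suppose $\Theta>0$. Minimality of $\tilde w$ gives $\sum\tilde w_ig(t_i)\ge\Theta^2$ whenever $g\in\mathcal F$ and $g(0)=\bar\kappa$. The constant function shows that $\sum\tilde w_i>0$. Thus $w$ is defined, and $\sum w_ig(t_i)\ge\Theta|w|$ for all such $g$. Applying this to $\bar\kappa\pm(g-g(0))$ gives
$$\Big|\sum_iw_ig(t_i)-g(0)\Big|\le\bar\kappa-\Theta|w|\qquad\text{for all }g\in\mathcal F.\tag{3.4}$$

Since $\mu\le C\log N$, at most $C\log N$ indices are used, with probability at least $1-N^{-2}$. Write $z_i=f(u_i)+\beta_i+\xi_i''$, where $|\beta_i|\le Cr\sigma\log N$. Cauchy–Schwarz gives $|\sum w_i\beta_i|\le\sigma|w|$ for large $N$. By (3.1), (3.2) and (3.4),
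$$|\hat p_j-p_j|\le(1+C\rho)h^2(\bar\kappa-\Theta|w|)+\sigma|w|(|Z|+1).$$

Choose $s'\in(s,s_1)$, so that eventually $\sigma\le s'h^2$. The right side is less than $\Delta$ unless $s'(|Z|+1)\ge\Theta$. Given the $t_i$, this event has probability at most $Ce^{-\Theta^2/2s_1^2}$. That bound also covers the case $\Theta=0$.

By Lemma 6, $\Theta^2\ge\min_{\psi\in\Psi}\sum_i\psi(t_i)^2$. Independence and (3.3) give
$$\mathbb Ee^{-\Theta^2/2s_1^2}\le\sum_{\psi\in\Psi}\Big(1-(1-o(1))\frac\mu n\,\mathcal I_{s_1}(\psi)\Big)^n\le Ce^{-(1+c)L}.$$

*Regimes II and III.* Put $\delta=(b/h)^{d/2}$. Since $\sqrt2\sigma\delta=\gamma h^2$, we have
$$\sigma\Gamma\delta=O(h^2),\qquad\Gamma\delta\to0.\tag{3.5}$$
Let $W_i$ be i.i.d. variables that vanish unless $i\in I_j^*$ and satisfy $|W_i|\le Q(1+|t_i|)^{-d}$. Then $\sum\mathbb EW_i^2\le C\mu Q^2$. By Bernstein's inequality and (3.3), with probability at least $1-2N^{-2}$,
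$$\Big|\mu^{-1}\sum_i(W_i-\mathbb EW_i)\Big|\le CQ\delta.\tag{3.6}$$
We apply (3.6) a bounded number of times.

In the expectations below, dropping the restrictions $|\xi_i'|\le\sigma\log N$ and $|u_i|\le r$ has a negligible effect. This follows from the Gaussian tail and the rapid decay of $K_N/\Gamma$. The tangential noise can then be integrated exactly. Write $\mathbf k=\phi_{s_N}*\mathbf K=(k_N,-\nabla k_N)$.

First consider $G$. Up to a negligible term,
$$\mathbb EG/\mu=\int_{|t|\le2r/h}\big(\phi_{s_N}*(\mathbf K\mathbf t^\top)\big)(t)\,J(ht)\,dt.$$
We have $\phi_{s_N}*(t_l\mathbf K)=t_l\mathbf k+s_N^2\partial_l\mathbf k$. So the matrix multiplying $J$ has rapid decay and $L^1$ norm $O(\log N)$, and its integral over $\mathbb R^d$ is the identity. Since $J=1+O(\rho)$, (3.6) with $Q=C\Gamma$ gives
$$G/\mu=I+o(1).\tag{3.7}$$

Next consider the bias. Let $A=\nabla f(0)$ and $\bar f(v)=f(v)-f(0)-Av$. Then
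$$z_i=f(0)+Au_i+\beta_i+\xi_i'',\qquad\beta_i=\bar f(v_i)-A\xi_i'.$$
The weights reproduce affine functions, so the error equals $\sum w_i\beta_i+\sigma|w|Z$. Let $K$ be a component of $\mathbf K$ and $k$ the matching component of $\mathbf k$. By Gaussian integration by parts, the mean of $\mu^{-1}\sum K(t_i)\beta_i$ is, up to a negligible term,
$$\int_{|t|\le2r/h}k(t)\bar f(ht)J(ht)\,dt-\frac{\sigma^2}hA\int_{|t|\le2r/h}\nabla k(t)J(ht)\,dt.$$
The first term is $O(h^2)$. For $k=k_N$, (3.1) bounds its norm by $(\mathrm{bias}(k_N)+o(1))h^2$. The second term is $O(r\sigma^2)=o(h^2)$, because $\int\nabla k=0$ and $J$ is Lipschitz.

For $i\in I_j^*$,
$$|\beta_i|\le C(h^2|t_i|^2+\sigma^2\log^2N+r\sigma\log N)=o(\sigma)(1+|t_i|^2).$$
By (3.5) and (3.6), the fluctuation about the mean is $o(\sigma\Gamma\delta)=o(h^2)$. Together with (3.7), this gives
$$\Big|\sum_iw_i\beta_i\Big|\le(\mathrm{bias}(k_N)+o(1))h^2.\tag{3.8}$$

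Finally consider $|w|$. The density of the $t_i$ and (3.6) give
$$\mu^{-1}\sum K_N(t_i)^2=\|K_N\|_2^2+o(\Gamma^2),\qquad\mu^{-1}\sum|\mathbf K(t_i)|^2=O(\Gamma^2).$$
Hence $|w|\le\mu^{-1/2}(\|K_N\|_2+o(\Gamma))$ by (3.7). Using (3.3),
$$\sigma|w|\sqrt{2L}\le(\gamma\|K_N\|_2+o(1))h^2.\tag{3.9}$$
Except with probability $Ce^{-(1+c)L}$, we have $|Z|\le(1+\varepsilon/8)\sqrt{2L}$. In that case (3.8), (3.9) and Lemma 7 bound the error by $(1+\varepsilon/8)\bar\kappa h^2<\Delta$.

*Compatibility.* Let $y\in\mathcal M$, and choose $q_j$ within $\lambda$ of $\pi_{\mathcal M_0}(y)$. By (G2), the tangential coordinate of $y$ in frame $j$ has norm at most $\lambda+C\lambda\rho\le2\lambda$. Thus $|y-p_j|\le4\lambda$, and $|y-\hat p_j|<5\lambda$. Also $d(\hat p_j,\mathcal M)\le|\hat p_j-p_j|<\Delta$. ∎

## 4 Proofs of Theorems 1, 2 and 4

### 4.1 Proofs of Theorems 1 and 4

We work on the event of Theorem 11. Constants in this subsection depend only on $D$.

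*Compatible manifolds are close.* Let $\mathcal M'$ and $\mathcal M''$ be compatible, and put $\eta=H(\mathcal M',\mathcal M'')\le6\lambda$. Each $x\in\mathcal M'$ is within $6\lambda$ of some point $\pi_{\mathcal M'}(\hat p_j)$, which is within $2\Delta$ of $\mathcal M''$. Lemma 9 gives $d(x,\mathcal M'')\le2\Delta+C\lambda\sqrt\eta$. By symmetry, $\eta\le2\Delta+C\lambda\sqrt\eta$. Since $\lambda=o(\sqrt\Delta)$,
$$H(\mathcal M',\mathcal M'')\le(2+o(1))\Delta.\tag{4.1}$$
By Proposition 8, $\Delta\sim(1+\varepsilon/2)\omega$. Thus $\mathcal M_1$ satisfies Theorem 4(3).

*Smoothness.* The supports of the $\tilde\alpha_j$ have bounded overlap, and $|\hat p_j-\bar p_j|<\Delta$. Therefore
$$\|\nabla\Phi-I\|\le C\Delta/r_1\to0,\qquad\|\nabla^2\Phi\|\le C\Delta/r_1^2\le C\varepsilon^{-2}.$$
So $\Phi$ is a diffeomorphism of $\mathbb R^D$, and $\mathcal M_{\rm out}$ is diffeomorphic to $\mathcal M$ by Lemma 9. For $x,x'\in\mathcal M_1$, Taylor's formula and (G1) place $\Phi(x')-\Phi(x)$ within $C\varepsilon^{-2}|x'-x|^2$ of $\nabla\Phi(x)T_x\mathcal M_1$. Since $|\Phi(x')-\Phi(x)|\ge|x'-x|/2$, (G1) gives Theorem 4(1).

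*Accuracy.* Write $\pi=\pi_{\mathcal M}$ and $U(x)=\pi(x)-x$. The vector $\hat p_j-\bar p_j$ is normal to $\mathcal M_1$ at $\bar p_j$. By (4.1), Lemma 9 and (G2), along the segment from $\bar p_j$ to $\hat p_j$ the matrix $\nabla\pi$ is within $C\sqrt\Delta$ of the projector onto $T_{\bar p_j}\mathcal M_1$. Hence $|\pi(\hat p_j)-\pi(\bar p_j)|\le C\Delta^{3/2}$, and
$$|\hat p_j-\pi(\bar p_j)|\le\Delta+C\Delta^{3/2}.$$
Every $x\in\mathcal M_1$ is within $2r_1$ of a retained $\bar p_j$, so $\sum_j\alpha_j(x)=1$. By Lemma 9,
$$|\Phi(x)-\pi(x)|=\Big|\sum_j\alpha_j(x)\big[\hat p_j-\pi(\bar p_j)+U(\bar p_j)-U(x)\big]\Big|\le(1+Cc_1\varepsilon+o(1))\Delta.$$
For small $c_1$ and large $N$ this is at most $(1+\varepsilon)\omega$. Since $\pi$ maps $\mathcal M_1$ onto $\mathcal M$, Theorem 1 follows.

*Hypersurfaces.* Let $D=d+1$. Let $\mathrm{sd}_{\mathcal M'}$ be the signed distance to $\mathcal M'$, with sign given by the winding number modulo $2$. For compatible $\mathcal M'$ and $\mathcal M''$,
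$$|\mathrm{sd}_{\mathcal M'}-\mathrm{sd}_{\mathcal M''}|\le H(\mathcal M',\mathcal M'').\tag{4.2}$$
This is clear unless the signs at a point $x$ are opposite. In that case the straight-line homotopy from the inclusion of $\mathcal M'$ to the diffeomorphism $\pi_{\mathcal M''}|_{\mathcal M'}$ must pass through $x$. Then $d(x,\mathcal M')+d(x,\mathcal M'')\le H(\mathcal M',\mathcal M'')$.

Define
$$F_{\mathcal M'}(x)=\int_0^{\mathrm{sd}_{\mathcal M'}(x)}(1-|t|)_+\,dt.$$
At distance $t<1$ from $\mathcal M'$, the Hessian of $\mathrm{sd}_{\mathcal M'}$ annihilates the normal and has norm at most $1/(1-t)$. So for $0<t<1$ the Hessian of $F_{\mathcal M'}$ has normal eigenvalue $\pm1$ and tangential eigenvalues in $[-1,1]$. Its gradient is continuous and vanishes at distance at least $1$. Hence $\nabla F_{\mathcal M'}$ is $1$-Lipschitz on $\mathbb R^D$.

Let $2\Delta'$ be the $H$-diameter of the set of compatible manifolds. By (4.1), $\Delta'\le(1+o(1))\Delta$. By (4.2),
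$$\sup_{\mathcal M'}F_{\mathcal M'}-\Delta'\le\inf_{\mathcal M'}F_{\mathcal M'}+\Delta'.$$
Here $\mathcal M'$ ranges over compatible manifolds, or equivalently over those in $\mathcal G_0$. Insert a function between the two sides by Lemma 10(1), and convolve it with $\phi_\Delta$. The result is a smooth $F$ with
$$\|\nabla^2F\|\le1,\qquad|F-F_{\mathcal M}|\le(1+o(1))\Delta.$$
Taylor's formula with step $\sqrt\Delta$ gives $|\nabla F-\nabla F_{\mathcal M}|\le C\sqrt\Delta$.

Take $\mathcal M_{\rm out}=\{F=0\}$. Every zero is within $(1+o(1))\Delta$ of $\mathcal M$. On each normal segment of $\mathcal M$ of half-length $2\Delta$, $F$ changes sign and has derivative at least $1-C\sqrt\Delta$. So $\mathcal M_{\rm out}$ is a smooth hypersurface and a normal graph over $\mathcal M$, and it satisfies Theorem 1.

For $x,x'\in\mathcal M_{\rm out}$ we have $|\nabla F(x)\cdot(x'-x)|\le|x'-x|^2/2$. By (G1), the reach is at least $\min_{\mathcal M_{\rm out}}|\nabla F|\ge1-C\sqrt\Delta$. This proves Theorem 4(2). ∎

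### 4.2 Proof of Theorem 2

*The bump.* After passing to a subsequence, one of two cases holds.

In case (a), $N\sigma^{d+6}\le1$. We take $g$ from Lemma 5 with $g(0)>(1-\varepsilon)\kappa$.

In case (b), $N\sigma^{d+6}>1$. We are then in regime III, with $\Lambda\ge c\log N$. Let $E$ be the Euler spline
$$E(t)=\pi^2/8-t^2/2\quad(|t|\le\pi/2),\qquad E(t+\pi)=-E(t).\tag{4.3}$$
Take a mollification $\tilde E$ of $E$ and a number $\alpha>1$, and put $g(t)=\alpha^{-3}\sum_{l=1}^d\tilde E(\alpha t_l)$. Then $\sup\|\nabla^2g\|<1$, and we can arrange $g(0)>(1-\varepsilon)d\pi^2/8$.

By Proposition 8, it suffices in both cases to show that no estimator attains error $\kappa'h^2$ for a fixed $\kappa'<g(0)$.

Let $\eta>0$ be a small constant, chosen below. Put
$$R=h^{-\eta},\qquad r_2=Rh,\qquad g_N=g\,\chi(\cdot/R),\qquad f=h^2g_N(\cdot/h).$$
For large $N$, $\|\nabla^2f\|\le1$, $|\nabla f|\le Ch$ and $|f|\le Ch^2$.

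*The manifolds.* There is a smooth closed hypersurface of $\mathbb R^{d+1}\subset\mathbb R^D$ that contains a flat disc and has reach greater than $1$ and volume $(1-\eta)V$. To obtain it, take the boundary of the $(1+\eta)$-neighborhood of a suitably scaled smooth convex body with a flat face.

In the concentric disc of half the radius, place $n_0\asymp r_2^{-d}$ disjoint balls of radius $3r_2$, called cells. By (2.3), $\log n_0=(1-\eta+o(1))L$. For $\theta\in\{\pm1\}^{n_0}$, form $\mathcal M_\theta$ by replacing cell $j$ with the graph of $\theta_jf$, centered in that cell.

All $\mathcal M_\theta$ have the same volume, which lies in $[(1-\eta)V,V]$. We check their reach by (G1). For two points over the disc, the Hessian bound suffices. For two points outside the smaller disc, nothing has changed. All other pairs are a fixed distance apart, so their quotient changes by $o(1)$. Hence $\mathcal M_\theta\in\mathcal G$.

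Since the slopes are $O(h)$, distinct $\mathcal M_\theta$ are at distance at least $(2-o(1))g(0)h^2$. An estimator with error $\kappa'h^2$ therefore determines $\theta$.

*Reduction to one cell.* Give $\theta$ the uniform prior. Supply a Poisson number of observations with mean $(1+\eta)N$, which exceeds $N$ with probability tending to one. Also reveal which cell, if any, contains each $y_i$. The last $D-d-1$ coordinates are pure noise and can be dropped.

The cells now give independent Poisson processes with intensities $(1+\eta)Np_{\theta_j}/\mathrm{Vol}(\mathcal M_\theta)$, where
$$p_\pm(u,z)=\int_{|v|\le3r_2}\phi_\sigma(u-v)\,\phi_\sigma(z\mp f(v))\,J(v)\,dv,\qquad J=\sqrt{1+|\nabla f|^2}.$$
For $\sigma=0$, read $p_\pm$ as the densities of the two surface measures with respect to their sum. Put
$$\mathcal H=\frac12\int(\sqrt{p_+}-\sqrt{p_-})^2,\qquad T=\frac{(1+\eta)N\mathcal H}{\mathrm{Vol}(\mathcal M_\theta)}\le\frac{1+\eta}{1-\eta}\,\frac{\mathcal H}{b^d}\,L.$$

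Let $\mathbb P_\pm$ be the two laws of one cell. Then $\sqrt{d\mathbb P_+d\mathbb P_-}=e^{-T}d\mathbb P_0$, where $\mathbb P_0$ is the Poisson law whose intensity is the geometric mean of the two. The log-likelihood ratio $S$ is the sum of $\log(p_+/p_-)$ over the points. Under $\mathbb P_0$ it has mean zero, by the symmetry $z\mapsto-z$. Its variance is at most $8T$, because $\sqrt{pq}\log^2(p/q)\le4(\sqrt p-\sqrt q)^2$. By Jensen's inequality,
$$\int\min(d\mathbb P_+,d\mathbb P_-)=e^{-T}\,\mathbb E_0e^{-|S|/2}\ge e^{-T-\sqrt{2T}}.$$
The probability of recovering all signs is thus at most $(1-\frac12e^{-T-\sqrt{2T}})^{n_0}$. This tends to zero for small $\eta$, provided that
$$\limsup\mathcal H/b^d\le\vartheta<1\quad\text{with }\vartheta\text{ independent of }\eta.\tag{4.4}$$

*Proof of (4.4) in regime I.* Revealing $v$ can only increase the Hellinger distance. Therefore
$$\mathcal H\le\int(1-e^{-f^2/2\sigma^2})J\le(\mathcal I_s(g)+o(1))b^d,$$
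with the usual reading when $\sigma=0$.

*Proof of (4.4) in regimes II and III.* Let $m_k=\phi_\sigma*\big((f/\sigma)^kJ\,1_{\{|v|\le3r_2\}}\big)$. Expansion in Hermite polynomials gives
$$p_+-p_-=2\phi_\sigma(z)\sum_{k\text{ odd}}\frac{\mathrm{He}_k(z/\sigma)}{k!}\,m_k(u).$$
Since $|f|=o(\sigma)$, Cauchy–Schwarz gives $\sqrt{p_+p_-}\ge(1-o(1))\phi_\sigma(z)m_0(u)$. Using $(\sqrt{p_+}+\sqrt{p_-})^2\ge4\sqrt{p_+p_-}$ and orthogonality, we find
$$\mathcal H\le\frac{1+o(1)}2\sum_{k\text{ odd}}\frac1{k!}\int\frac{m_k^2}{m_0}.$$
We have $r_2/\sigma=R/s_N\ge N^c$. On $\{|u|\le2r_2\}$ this gives $m_0\ge1-o(1)$. On the complement, Cauchy–Schwarz gives $m_k^2/m_0\le\phi_\sigma*(J1_{\{|v|\le r_2\}})$, whose integral there is negligible. Consequently
$$\mathcal H\le\frac{1+o(1)}2\sum_{k\text{ odd}}\frac{\|m_k\|_2^2}{k!}+o(b^d).\tag{4.5}$$

In case (a), $\|g_N\|_2\le C$ and $J-1\le Ch^2$. Hence
$$\Big\|m_1-\frac{\phi_\sigma*f}\sigma\Big\|_2^2+\sum_{k\ge3}\frac{\|m_k\|_2^2}{k!}\le C\,\frac{h^{d+4}}{\sigma^2}\Big(h^4+\frac{h^8}{\sigma^4}\Big).$$
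In II this is $o(b^d)$, since $h^{d+4}/\sigma^2=2b^d$. In III it is at most $C\sigma^{d+6}\le C/N=o(b^d)$. The main term is
$$\frac{\|\phi_\sigma*f\|_2^2}{2\sigma^2}=b^d\gamma^{-2}\|\phi_{s_N}*g_N\|_2^2.$$
In II this equals $(\|\phi_s*g\|_2^2+o(1))b^d$. In III, $\|g_N-g\|_2$ is negligible and $\|\phi_{s_N}*g\|_2^2\le Ce^{-\Lambda}=o(\gamma^2)$. So (4.4) holds in case (a).

In case (b), $\|m_k\|_2^2\le C(C\sigma)^{2k}$, so the terms of (4.5) with $k>1/a$ sum to $O(N^{-2})$. Fix an odd $k\le1/a$. Then $(f^kJ)(ht)=h^{2k}G_k(t,t/R)$, where
$$G_k(t,v)=(g(t)\chi(v))^k\Big(1+h^2\big|\chi(v)\nabla g(t)+R^{-1}g(t)\nabla\chi(v)\big|^2\Big)^{1/2}.$$
This function is supported in $|v|\le1$, and its derivatives are bounded uniformly in $N$. It is $2\pi/\alpha$-periodic in each $t_l$. It changes sign when every $t_l$ is shifted by $\pi/\alpha$, so its mean in $t$ is zero. Thus
$$G_k(t,v)=\sum_{j\in\mathbb Z^d\setminus\{0\}}c_j(v)e^{i\alpha j\cdot t},\qquad|\hat c_j(\zeta)|\le C_p(1+|\zeta|)^{-p}\ \text{ for every }p.$$
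The Fourier transform of $t\mapsto G_k(t,t/R)$ is $\sum_jR^d\hat c_j(R(\zeta-\alpha j))$, which is negligible on $|\zeta|\le\sqrt\alpha$. Also $\|G_k(\cdot,\cdot/R)\|_2^2\le CR^d$. By Plancherel's theorem, up to a negligible term,
$$\|\phi_{s_N}*G_k(\cdot,\cdot/R)\|_2^2\le CR^de^{-\alpha\Lambda}.$$
Since $\Lambda\ge c\log N$, for small $\eta$ the right side is at most $Ce^{-\Lambda}=o(\gamma^2)$. Hence $\|m_k\|_2^2\le(h^{d+4}/\sigma^2)\,o(\gamma^2)=o(b^d)$, and (4.4) holds with $\vartheta=0$. ∎

## 5 Discussion

In the range of Theorem 2, the minimax error is asymptotic to the value of the scalar problem (2.2), and it does not depend on the fixed ambient dimension. In regime I it is governed by sparse patches of the sample. Without noise it is the height of the tallest bump that fits in a hole of volume $V\log N/N$, the size of the maximal spacing [11]. In regime II it is a constant of Korostelev–Donoho type. In regime III it is governed by the highest frequency that survives the blur.

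The estimator uses $d,\sigma,\tau,V$ and searches over a class of manifolds. We claim neither adaptivity nor computational efficiency.

Two questions remain open. For $d\ge2$ and $N\gg\sigma^{-(d+6)}$, the cubic term in (4.5) can carry information, and we only place the constant between $d\pi^2/8$ and $\kappa_3$. In codimension at least two, we do not know whether the optimal constant and reach $(1-o(1))\tau$ can be attained together.

## Appendix A Proofs

### A.1 Proofs of Lemmas 5, 6 and 7

We first record that
$$g\in\mathcal F,\quad\mathrm{Vol}\{|g|>Q\}\le Q'\quad\Longrightarrow\quad|g|+|\nabla g|\le C(Q,Q').\tag{A.1}$$
Indeed, choose $R$ with $\nu_dR^d>2Q'$. For each $t$ there is a $v$ with $|v|\le R$ and $|g(t\pm v)|\le Q$. Hence $|g(t)|\le Q+R^2/2$. Taylor's formula then gives $|\nabla g|^2\le4\|g\|_\infty$.

*Proof of Lemma 5.* The functions admissible in the definition of $\kappa$ are uniformly bounded, and so are their gradients. In I this is (A.1). In II, apply (A.1) to $\phi_s*g$ and use $|g-\phi_s*g|\le ds^2/2$. In III, $|g|\le\mathrm{bias}(k)$ for any kernel $k$ with $\hat k$ supported in the open unit ball. So $\kappa<\infty$. Small multiples of suitable Schwartz functions show that $\kappa>0$.

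Take an admissible $g$ with $g(0)>\kappa'$. Multiplication by a cutoff at scale $R$ raises the Hessian bound by $O(1/R)$. A later multiplication by a constant slightly below one absorbs this loss and makes the inequalities strict.

In I with $s>0$, multiply by $\chi(\cdot/R)$, which does not increase $\mathcal I_s$. Then multiply by such a constant and mollify with a compactly supported density. For $s=0$, do the same with the function (A.2) below, taking its radius slightly less than $\nu_d^{-1/d}$.

In II and III, let $\Xi$ be a Schwartz probability density whose Fourier transform is nonnegative and compactly supported. Convolve $g$ with a narrow rescaling of $\Xi$. The result is admissible, has compact spectrum and bounded derivatives, and has almost the same value at $0$.

In II the result lies in $L^2$, because $\phi_s*g\in L^2$ and $\hat\phi_s$ has no zeros. Its cutoffs by $\chi(\cdot/R)$ therefore converge to it in $L^2$, and one of them serves.

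In III, multiply by $\Xi(\cdot/R)/\Xi(0)$, which takes values in $[0,1]$. This gives a Schwartz function whose transform vanishes on $|\zeta|<1-C/R$. A dilation $g\mapsto\alpha^{-2}g(\alpha\,\cdot)$ with $\alpha$ slightly above one restores the gap. ∎

*Proof of Lemma 6.* Choose $R_1$ so large that the indicator of a ball of radius $R_1$ has $\mathcal I_s>1$. Put in $\Psi$ the indicators of the $2d$ such balls centered on the coordinate axes at distance $2\sqrt dR_1$ from the origin. On one of these balls, $\nabla g(0)\cdot t\ge R_1|\nabla g(0)|$. So $g\ge1$ on that ball once $|\nabla g(0)|$ exceeds a constant $Q$.

The functions $g\in\mathcal F$ with $g(0)=\bar\kappa$ and $|\nabla g(0)|\le Q$ form a compact set under locally uniform convergence. Each has $\mathcal I_s(g)>1$, since $\bar\kappa>\kappa_1(s)$. By monotone convergence, $\psi_g=(|g|-\eta)_+1_{B_d(0,1/\eta)}$ has $\mathcal I_s(\psi_g)>1$ for small $\eta$. Moreover $|g'|\ge\psi_g$ for all $g'$ in a neighborhood of $g$. A finite subcover completes $\Psi$. Finally, $\mathcal I_{s_1}(\psi)\to\mathcal I_s(\psi)$ as $s_1\downarrow s$. ∎

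*Proof of Lemma 7.* We use Kneser's minimax theorem [13]. Let a function on a product of two convex sets be affine in each variable. If one set is compact and the function is continuous in that variable, then the maximum over it commutes with the infimum over the other.

The set $\mathcal F^0=\{g\in\mathcal F:g(0)=0,\ \nabla g(0)=0\}$ is convex and compact under locally uniform convergence. Its members satisfy $|g(t)|\le|t|^2/2$.

In II, let $K$ range over compactly supported kernels, and let $\varphi$ range over the weakly compact unit ball of $L^2$. Then
$$\inf_K\big(\mathrm{bias}(\phi_s*K)+\|K\|_2\big)=\max_{g\in\mathcal F^0,\,\varphi}\ \inf_K\int K(\varphi-\phi_s*g).$$
The kernels form an affine space defined by $d+1$ moment conditions. So the inner infimum is $-\infty$ unless $\varphi-\phi_s*g$ is an affine function $\ell$, and then it equals $\ell(0)$. In that case $g+\ell\in\mathcal F$ and $\phi_s*(g+\ell)=\varphi$, so $\ell(0)\le\kappa_2(s)$. Take a nearly optimal $K$, and set $K_N=K$ and $\Gamma=1$. Then $k_N\to\phi_s*K$ in the Schwartz space.

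In III, let $k$ range over kernels with $\hat k$ supported in the open unit ball. Then
$$\inf_k\mathrm{bias}(k)=\max_{g\in\mathcal F^0}\inf_k\Big(-\int kg\Big).$$
The inner infimum is finite only if the transform of $g+\ell$ vanishes on the open unit ball for some affine $\ell$. It then equals $\ell(0)\le\kappa_3$.

Fix $k$ with $\mathrm{bias}(k)<\bar\kappa$. Choose $\vartheta<1$ such that $|\zeta|^2<\vartheta$ on the support of $\hat k$, and put
$$\hat K_N(\zeta)=\hat k(\zeta)e^{\Lambda|\zeta|^2/2},\qquad\Gamma=e^{\vartheta\Lambda/2}.$$
Then $k_N=k$, the family $K_N/\Gamma$ is bounded in the Schwartz space, and $\gamma\Gamma\to0$. ∎

### A.2 Proof of Proposition 8

Put $\varsigma=\sigma/h^2$. For $f=h^2g(\cdot/h)$ and $\tilde g=\phi_{\sigma/h}*g$, the constraints in (2.2) read
$$g\in\mathcal F,\qquad\mathcal I_\varsigma(\tilde g)\le(b/h)^d.$$
Note that $\tilde g\in\mathcal F$. Let $\bar\kappa>\kappa$ be arbitrary.

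*Regime I.* Here $|\tilde g-g|\le d(\sigma/h)^2/2\to0$. If $\tilde g(0)\ge\bar\kappa$, Lemma 6 applied to $\bar\kappa\tilde g/\tilde g(0)$ gives $\mathcal I_\varsigma(\tilde g)>1$ once $\varsigma\le s_1$. So $\limsup\omega/h^2\le\bar\kappa$.

Conversely, take $g$ from Lemma 5. The function $x\mapsto(1-e^{-x^2/2})^{1/2}$ is Lipschitz, and $\|\tilde g-g\|_2\le Ch\varsigma$. Hence $\mathcal I_\varsigma(\tilde g)^{1/2}\le\mathcal I_\varsigma(g)^{1/2}+Ch$. Since $\limsup\mathcal I_\varsigma(g)\le\mathcal I_s(g)<1$, this $g$ is eventually admissible.

*Regimes II and III.* Now $\varsigma\to\infty$, and the constraint is $2\varsigma^2\mathcal I_\varsigma(\tilde g)\le\gamma^2$. It implies $\mathrm{Vol}\{|\tilde g|>1\}\le C$. By (A.1), $|\tilde g|\le C$, and therefore $\|\tilde g\|_2\le(1+o(1))\gamma$. Since $\int k_Ng=\int K_N\tilde g$, Lemma 7 gives
$$g(0)\le\mathrm{bias}(k_N)+(1+o(1))\gamma\|K_N\|_2\le\bar\kappa.$$
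Conversely, for $g$ from Lemma 5 we eventually have $2\varsigma^2\mathcal I_\varsigma(\tilde g)\le\|\tilde g\|_2^2\le\gamma^2$. Thus $\omega\sim\kappa h^2$ in all regimes.

*The value of $\kappa_1(0)$.* By (A.1), an admissible $g$ is Lipschitz. It vanishes off a set of finite measure, so it tends to zero at infinity. We may therefore assume that $g(0)=\max|g|$ and $\nabla g(0)=0$. At almost every zero $t$ of $g$ we also have $\nabla g(t)=0$, and then
$$g(0)-|t|^2/8\le g(t/2)\le|t|^2/8.$$
So $g\ne0$ almost everywhere on $B_d(0,2\sqrt{g(0)})$, which gives $g(0)\le\nu_d^{-2/d}/4$. Equality holds, with $R=\nu_d^{-1/d}$, for
$$g(t)=\begin{cases}R^2/4-|t|^2/2,&|t|\le R/2,\\(R-|t|)_+^2/2,&|t|>R/2.\end{cases}\tag{A.2}$$

*The value of $\kappa_3$.* The function $\sum_lE(t_l)$, with $E$ from (4.3), is admissible. Hence $\kappa_3\ge d\pi^2/8$. For $d=1$ the reverse inequality is the Bohr–Favard inequality [10]: a bounded function on $\mathbb R$ with no spectrum in $(-1,1)$ satisfies $\|g\|_\infty\le(\pi^2/8)\|g''\|_\infty$. ∎

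### A.3 Proofs of Lemmas 9 and 10

*Proof of Lemma 9.* Write $\pi=\pi_{\mathcal M}$. Let $v\in T_x\mathcal M'$ be a unit vector, and follow its geodesic for time $\sqrt\eta$ to a point $x'$. Then $|\pi(x')-\pi(x)-\sqrt\eta\,v|\le3\eta$. By (G1), $d(v,T_{\pi(x)}\mathcal M)\le C\sqrt\eta$, which is the angle bound.

By (G2), the derivative of $U$ along $\mathcal M'$ has norm at most $C\sqrt\eta$. Integration along geodesics gives the Lipschitz bound. It also follows that $\pi|_{\mathcal M'}$ is a local diffeomorphism. Its image is open, closed and $2\eta$-dense in $\mathcal M$, so it equals $\mathcal M$ by (G2). If $\pi(x)=\pi(x')$, then $|x-x'|\le2\eta$ and $|x-x'|=|U(x)-U(x')|\le C\sqrt\eta|x-x'|$. Hence $x=x'$. ∎

*Proof of Lemma 10.* (1) Let $W$ be the convex envelope of $\overline F+|x|^2/2$, and put $F=W-|x|^2/2$. Since $\underline F+|x|^2/2$ is convex, $\underline F\le F\le\overline F$.

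The symmetric second differences of $\overline F+|x|^2/2$ with step $z$ are at most $2|z|^2$. Translating all points of a convex combination by $\pm z$ shows that $W$ inherits this bound. So $F$ is continuous, with second differences in $[-|z|^2,|z|^2]$. Mollification shows that $F\in\mathcal F$.

(2) Center the ball at the origin. For $|y|\le R$, let
$$Q_y^\pm(x)=g(y)+\nabla g(y)\cdot(x-y)\pm|x-y|^2/2.$$
The difference $Q_y^+-Q_{y'}^-$ is minimized at $x^*=(y+y'-\nabla g(y)+\nabla g(y'))/2$, and $|x^*|\le2R$. At that point $Q_{y'}^-\le g\le Q_y^+$. Hence $\sup_yQ_y^-\le\inf_yQ_y^+$ everywhere. Both sides equal $g$ on the ball of radius $R$, and part (1) applies. ∎
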